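\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\usepackage[title]{appendix}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumpA}{Assumption}
\renewcommand{\theassumpA}{A\arabic{assumpA}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{Elementary proofs for stable combination tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the stable combination test of \cite{ling2021} has power tending to one under sparse alternatives. One summand of the statistic grows like a power of the number of tests, and moment bounds show that the others cannot cancel it. No limit theorem is needed. We also prove the stable null limit directly, without point process theory. Each of the two original statements omits a hypothesis, which we supply and show cannot be dropped.
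\\
\textit{key words and phrases}: Combination test; second moment method; sparse alternative; stable distribution.
\end{abstract}

\section{Introduction}

Pooling many dependent p-values into one test is difficult because their joint distribution is rarely known. Heavy-tailed transformations help, since a heavy-tailed sum is governed by its few largest terms. The Cauchy combination test (CCT) of \cite{liu2020} is a popular example. \cite{ling2021} replaced the Cauchy distribution with a general strictly stable one. They showed that the resulting stable combination test (SCT) has asymptotically correct size, and has power tending to one under sparse alternatives. For related power results, see \cite{fang2023}, who treat regularly varying transformations of index at most one under banded correlation, \cite{long2023}, who compare the CCT with the minimum p-value test, and \cite{ota2026}, who treats the CCT under equicorrelation.

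This paper concerns the proofs of the two theorems of \cite{ling2021}. Their size theorem is deduced from the stable limit theorems of \cite{jakubowski1989}, which rest on point process theory. Their power proof follows \cite{liu2020}. It combines the size theorem, the Gumbel limit for dependent normal maxima in Lemma 6 of \cite{cai2014}, and three further lemmas.

Our power proof uses none of these results. As in \cite{liu2020}, we isolate the largest summand. A second moment count shows that it is at least of order $n^\delta$ for some $\delta>0$, where $n$ is the number of tests. It is then enough to bound the loss from the other summands by $o_p(n^\delta)$, and a crude moment estimate does so. The same polynomial margin allows growing critical values in Theorem 5.3 of \cite{ota2026}. Here it removes the need for a null limit theorem. The proof takes about a page, and it covers a range of sparsity levels that the original argument misses.

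Our size proof compares the statistic with its independent version, which is exactly stable. No limiting point process, L\'evy measure or centering constant has to be identified. The underlying ideas are classical: truncation as in \cite{davis1983} and \cite{jakubowski1989}, blocking as in \cite{leadbetter1974} and \cite{husler1986}, and the use of avoidance probabilities as in \cite{renyi1967} and \cite{kallenberg1973}. The last of these reduces here to expanding a finite product.

Neither theorem is true exactly as printed in \cite{ling2021}. The second part of the size theorem needs the usual condition that each summand is negligible. The power theorem needs a restriction on the dependence among the signals, which the original proof uses tacitly when it invokes \cite{cai2014}. Our restriction is weaker than the one that lemma requires. We add nothing else.

Section \ref{sec:sct} states the assumptions and theorems. Section \ref{sec:examples} shows by example that the two added hypotheses cannot be dropped, and Section \ref{sec:conclusion} is a summary. The proofs are in the appendices. The power proof, Appendix \ref{app:power}, is independent of Appendices \ref{app:lemmas} and \ref{app:size}.

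In what follows, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. We write $x^-=\max\{-x,0\}$, and $\Phi$ and $\phi$ for the standard normal distribution function and density. Fix $0<\alpha<2$ and $-1\le\beta\le1$, with $\beta=0$ if $\alpha=1$, as in \cite{ling2021}. Let $W_0$ have the stable distribution $\bm S(\alpha,\beta)$, given by
\[
Ee^{\ii uW_0}=\exp\{-|u|^\alpha[1-\ii\beta\tan(\pi\alpha/2)\sign u]\},
\]
which is read as $e^{-|u|}$ if $\alpha=1$. Its distribution function $F$ and density $f$ satisfy
\begin{equation}\label{eq:tails}
f(x)\le C|x|^{-1-\alpha},\qquad\text{and}\qquad
\lim_{x\to\infty}x^\alpha[1-F(x)]\in(0,\infty)\ \text{ if }\beta>-1,
\end{equation}
and $EW_0=0$ if $\alpha>1$; see Chapter 1 of \cite{nolan2020}. These textbook facts are all that we quote about stable distributions.

\section{Stable Combination Test}\label{sec:sct}

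Given p-values $p_1,\ldots,p_n$ and positive weights $w_1,\ldots,w_n$ with sum one, put
\[
W_i=F^{-1}(1-p_i),\qquad a_n=\Big(\sum_{j=1}^nw_j^\alpha\Big)^{-1/\alpha},\qquad
\lambda_i=a_nw_i,\qquad Y_i=\lambda_iW_i .
\]
Thus $\sum_i\lambda_i^\alpha=1$. The SCT of level $s\in(0,1)$ rejects when
\[
T_n=\sum_{i=1}^nY_i>t_s=F^{-1}(1-s).
\]
If $p_i$ is uniform, then $W_i$ follows $\bm S(\alpha,\beta)$, and the density of $Y_i$ is at most $C\lambda_i^\alpha|x|^{-1-\alpha}$ by \eqref{eq:tails}. Hence, for measurable $g\ge0$,
\begin{equation}\label{eq:intensity}
\sum_{i:\ p_i\text{ uniform}}Eg(Y_i)\le C\int g(x)|x|^{-1-\alpha}\,dx .
\end{equation}

\subsection{Size}

The next four assumptions are those of \cite{ling2021}. A segment is a set of consecutive indices, $[i,j]=\{i,\ldots,j\}$. For a segment $J$, write $v_A(J)=\Pr(Y_i\notin A\text{ for all }i\in J)$.

\begin{assumpA}\label{a:uniform}
Each $p_i$ is uniform on $[0,1]$ when the global null hypothesis holds.
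\end{assumpA}

\begin{assumpA}\label{a:long}
For every finite union $A$ of intervals $(a,b]$ not containing $0$,
\[
\max_{1\le i<j<l\le n}\big|v_A[i,l]-v_A[i,j]\,v_A[j,l]\big|\to0 .
\]
\end{assumpA}

\begin{assumpA}\label{a:rho}
Let $\rho(m)$ be the supremum, over $n$ and $j$, of the absolute correlation between a square-integrable function of $(W_i)_{i\le j}$ and one of $(W_i)_{i\ge j+m}$. Then $\sum_k\rho(2^k)<\infty$.
\end{assumpA}

\begin{assumpA}\label{a:short}
For every $\varepsilon>0$, with $\Delta$ ranging over the divisions of $[1,n]$ into $k$ possibly empty segments,
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\ \min_\Delta\sum_{J\in\Delta}\ \sum_{i,j\in J,\ i<j}
\Pr(|Y_i|>\varepsilon,\ |Y_j|>\varepsilon)=0 .
\]
\end{assumpA}

\begin{theorem}\label{thm:size}
Suppose that the global null hypothesis and Assumptions \ref{a:uniform} and \ref{a:short} hold, and that either
\begin{enumerate}
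\item[(i)] $0<\alpha<1$ and Assumption \ref{a:long} holds, or
\item[(ii)] $1\le\alpha<2$, Assumption \ref{a:rho} holds, and $\max_i\lambda_i\to0$.
\end{enumerate}
Then $T_n\overset{d}{\to}\bm S(\alpha,\beta)$.
\end{theorem}

See Appendix \ref{app:size} for the proof.

\begin{remark}
The condition $\max_i\lambda_i\to0$ in (ii) is the first added hypothesis. It is automatic for equal weights, where $\lambda_i=n^{-1/\alpha}$. Part (i) needs no addition.
\end{remark}

\subsection{Power}

Now let $p_i=2[1-\Phi(|X_i|)]$, where $X_i$ has marginal distribution $N(\mu_i,1)$. Put $S=\{i:\mu_i\ne0\}$ and $S_+=\{i:\mu_i>0\}$. Changing all signs if necessary, we take $|S_+|\ge|S|/2$. The alternative considered by \cite{ling2021} is the following.

\begin{assumpA}\label{a:alt}\leavevmode
\begin{enumerate}
\item The sequence $(W_i)_{i\notin S}$, with its own normalizing factor, satisfies Assumptions \ref{a:long} and \ref{a:short} if $\alpha<1$, and Assumptions \ref{a:rho} and \ref{a:short} if $\alpha\ge1$.
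\item $|S|=n^\gamma$, where $0<\gamma<1/2$.
\item $|\mu_i|=\mu_0=\sqrt{2r\log n}$ on $S$, where $(\sqrt r+\sqrt\gamma)^2>\bar\alpha:=\max\{\alpha,1\}$.
\item $\min_iw_i\ge c_0/n$ for a constant $c_0>0$, and $\sum_{i\in S}w_i=n^{\gamma-1}$.
\end{enumerate}
\end{assumpA}

This says nothing about the joint distribution of the signals. The second added hypothesis does.

\begin{assumpA}\label{a:signals}
There is a sequence $\eta_n=o(1/\log n)$ such that, for all but at most $n^{\gamma+o(1)}$ pairs $(i,j)\in S_+\times S_+$, the vector $(X_i,X_j)$ is bivariate normal with absolute correlation at most $\eta_n$.
\end{assumpA}

\begin{remark}
\cite{ling2021} apply Lemma 6 of \cite{cai2014} to the scores in $S_+$. That lemma requires joint normality and correlations with $\max_i\sum_j\sigma_{ij}^2\le C$. In that case at most $Cn^\gamma\log^4n$ pairs have $|\sigma_{ij}|>(\log n)^{-2}$, so Assumption \ref{a:signals} holds. In particular, it holds for jointly normal scores whose correlation matrix has bounded eigenvalues, including the banded model of \cite{liu2020}. The scale $o(1/\log n)$ goes back to \cite{berman1964}. A related condition with exceptional pairs appears in \cite{feng2022}.
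\end{remark}

\begin{theorem}\label{thm:power}
Let $0<\alpha<2$ and $-1<\beta\le1$. Under Assumptions \ref{a:alt} and \ref{a:signals}, there are $c,\delta>0$ such that $\Pr(T_n\ge cn^\delta)\to1$. In particular, $\Pr(T_n>t_s)\to1$ for every level $s$.
\end{theorem}

See Appendix \ref{app:power} for the proof.

\begin{remark}
The original proof chooses a number between $\gamma$ and $(1-\gamma)/\alpha$, which is possible only if $\gamma<1/(1+\alpha)$. For $\alpha>1$ this leaves out part of the stated range $\gamma<1/2$. Our proof covers the whole range.
\end{remark}

\begin{remark}
Little of Part 1 of Assumption \ref{a:alt} is used. For $\alpha\le1$, the null p-values may be arbitrarily dependent. For $\alpha>1$, it suffices that $\rho(m)\to0$. Also, with equal weights we have $\lambda_i=n^{-1/\alpha}$, so the proof works with $1$ in place of $\bar\alpha$. The condition $\sqrt r+\sqrt\gamma>1$ of \cite{liu2020} then suffices for every $\alpha<2$.
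\end{remark}

\section{Counterexamples}\label{sec:examples}

Theorem \ref{thm:size}(ii) fails without $\max_i\lambda_i\to0$. Take $\beta=0$, let $p_1,p_3,p_4,\ldots$ be independent and uniform, and put $p_2=1-p_1$, so that $W_2=-W_1$. Choose the weights so that $\lambda_1^\alpha=\lambda_2^\alpha=1/3$ and the other $\lambda_i$ are equal. Assumption \ref{a:rho} holds since $\rho(2)=0$. For Assumption \ref{a:short}, use $\{1\}$, $\{2\}$ and $k-2$ segments of nearly equal length, which makes the double sum $O(1/k)$. However, $Y_1+Y_2=0$, so $T_n$ is distributed as $3^{-1/\alpha}W_0$ for every $n\ge3$.

Theorem \ref{thm:power} fails without Assumption \ref{a:signals}. Take the CCT, that is, $\alpha=1$, with equal weights and $\gamma=r=1/3$, and let $n$ run through the cubes. Let the null scores be independent, and let $X_i=\mu_0+Z$ for all $i\in S$, with a single standard normal $Z$. Assumption \ref{a:alt} holds, since $(\sqrt r+\sqrt\gamma)^2=4/3$. For each value of $Z$, the signals have $W_i=\cot(\pi p_i)=n^{1/3+o(1)}$, so together they contribute $n^{-1/3+o(1)}$ to $T_n$. The null terms sum to $1-n^{-2/3}$ times a standard Cauchy variable. The power therefore tends to $s$.

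\section{Conclusion}\label{sec:conclusion}

The power theorem for the SCT follows from one polynomially large summand and a moment bound on the rest. It does not depend on the null limit of the statistic or on the limit distribution of the largest score. The size theorem follows separately from a comparison with independent summands on a finite grid.

\begin{appendices}
\numberwithin{equation}{section}

\section{Technical Lemmas}\label{app:lemmas}

The two lemmas below are used only for Theorem \ref{thm:size}. Lemma \ref{lem:var} handles the small summands and Lemma \ref{lem:void} the large ones. Inequalities like the first, and their proof by induction over scales, are well known \citep{peligrad1982,utev1990,bradley2007}. We include a proof for completeness.

\begin{lemma}\label{lem:var}
Under Assumption \ref{a:rho}, there is a constant $C$ such that $\Var(\sum_iU_i)\le C\sum_i\Var(U_i)$ whenever each $U_i$ is a square-integrable function of $W_i$.
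\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Center the $U_i$ and put $\sigma(J)^2=\sum_{i\in J}EU_i^2$. Let $K_k$ be the least constant such that $\|\sum_{i\in J}U_i\|_2\le K_k\sigma(J)$ for all segments of length at most $4^k$. Then $K_0\le1$.

Cut a segment $J$ of length at most $4^{k+1}$ into cells of length $2^k$, the last possibly shorter, and color the cells cyclically with $2^k$ colors. Some color carries at most a fraction $2^{-k}$ of $\sigma(J)^2$. It has at most four cells, so the sum over these cells has norm at most $2\cdot2^{-k/2}K_k\sigma(J)$. Removing them leaves at most five segments of length at most $4^k$, whose sums have absolute correlations at most $\rho(2^k)$. Their total has norm at most $[1+4\rho(2^k)]^{1/2}K_k\sigma(J)$. Hence
\[
K_{k+1}\le K_k\big[1+2\rho(2^k)+2^{1-k/2}\big],
\]
and the product of these factors converges.
\end{proof}

Let $\tilde Y_1,\ldots,\tilde Y_n$ be independent with $\tilde Y_i\overset d=Y_i$. A tilde marks any quantity computed from them. Put $N(A)=\#\{i:Y_i\in A\}$ and $\nu(A)=EN(A)=E\tilde N(A)$. Call $A$ admissible if it is a finite union of intervals $(a,b]$ and is bounded away from $0$ and $\pm\infty$. If such an $A$ is divided into intervals $I$ of this form with length at most $h$, then under the global null hypothesis \eqref{eq:intensity} gives
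\begin{equation}\label{eq:mesh}
\sum_I\nu(I)^2\le\nu(A)\max_I\nu(I)\le C_Ah .
\end{equation}

\begin{lemma}\label{lem:void}
Under the hypotheses of Theorem \ref{thm:size}, $\Pr[N(A)=0]-\Pr[\tilde N(A)=0]\to0$ for every admissible $A$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:void}]
Write $v=v_A$ and $\theta_i=\Pr(Y_i\in A)\le C_A\lambda_i^\alpha$. We first show that
\begin{equation}\label{eq:factor}
v[1,l]=v[1,j]\,v[j+1,l]+o(1)\qquad\text{uniformly in }1\le j<l\le n .
\end{equation}
In case (ii), omitting the indices $j+1,\ldots,j+m$ changes each side by at most $m\max_i\theta_i=o(1)$. The two sides then differ by at most $\rho(m)$, and $m$ is arbitrary.

In case (i), we need only remove the shared index in Assumption \ref{a:long}. For an interval $I$ as in \eqref{eq:mesh}, consider the events that $I$ contains one of $Y_1,\ldots,Y_j$, and that it contains one of $Y_j,\ldots,Y_n$. By Assumption \ref{a:long}, they are asymptotically independent, uniformly in $1<j<n$. Both occur if $Y_j\in I$, so $\Pr(Y_j\in I)\le\nu(I)^2+o(1)$. Summing over $I$ and letting $h\to0$ gives $\max_{1<j<n}\theta_j\to0$. Now \eqref{eq:factor} follows from Assumption \ref{a:long} at $(1,j,l)$ if $j\ge2$, and at $(1,2,l)$ if $j=1$ and $l\ge3$. If $l=2$, it follows from $\theta_2\to0$.

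Next, choose $\varepsilon>0$ with $A\subset\{|x|>\varepsilon\}$, fix $k$, and take a minimizing division in Assumption \ref{a:short}. Refine it so that $\lfloor k\sum_{i<j}\lambda_i^\alpha\rfloor$ is constant in $j$ on each segment. This gives at most $2k$ segments $J$, with $\sum_{i\in J,\,i<j}\lambda_i^\alpha\le1/k$ for all $j\in J$. By \eqref{eq:factor}, $v[1,n]=\prod_Jv(J)+o(1)$, while $\tilde v[1,n]=\prod_J\tilde v(J)$. Comparing both $v(J)$ and $\tilde v(J)$ with $1-\sum_{i\in J}\theta_i$ by Bonferroni's inequalities, we get
\[
\big|v[1,n]-\tilde v[1,n]\big|\le\sum_J\ \sum_{i,j\in J,\ i<j}
\big[\Pr(Y_i\in A,\,Y_j\in A)+\theta_i\theta_j\big]+o(1).
\]
The products $\theta_i\theta_j$ contribute at most $C_A^2/k$, and Assumption \ref{a:short} controls the joint probabilities. Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:size}}\label{app:size}

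\begin{proof}[Proof of Theorem \ref{thm:size}]
Since $\sum_i\lambda_i^\alpha=1$, multiplying characteristic functions shows that $\tilde T_n$ follows $\bm S(\alpha,\beta)$. It suffices to prove $Ee^{\ii uT_n}-Ee^{\ii u\tilde T_n}\to0$ for each fixed $u$.

Fix $0<\varepsilon<1$, and put $R=\sum_iY_i\one\{|Y_i|\le\varepsilon\}$ and $b_n=ER=E\tilde R$. By \eqref{eq:intensity},
\[
\Pr\big(\max_i|Y_i|\ge1/\varepsilon\big)\le C\varepsilon^\alpha,\qquad E|R-b_n|\le C\varepsilon^\kappa .
\]
Here $\kappa=1-\alpha$ in case (i), by the triangle inequality, and $\kappa=1-\alpha/2$ in case (ii), by Lemma \ref{lem:var}.

Divide $D=(-1/\varepsilon,-\varepsilon]\cup(\varepsilon,1/\varepsilon]$ into intervals $I$ as in \eqref{eq:mesh}, choose $x_I\in I$, and put $Q=\sum_Ix_I\one\{N(I)\ge1\}$. By Lemma \ref{lem:void} and Bonferroni's inequality for the $\tilde Y_i$,
\begin{align*}
\Pr[N(I)\ge2]&\le\nu(I)-\Pr[N(I)\ge1]\\
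&=\nu(I)-\Pr[\tilde N(I)\ge1]+o(1)\le\nu(I)^2+o(1).
\end{align*}
If all $|Y_i|<1/\varepsilon$ and all $N(I)\le1$, then $|T_n-b_n-Q|\le|R-b_n|+hN(D)$ almost surely. Hence, by \eqref{eq:mesh},
\begin{equation}\label{eq:approx}
\limsup_{n\to\infty}\big|Ee^{\ii uT_n}-Ee^{\ii u(b_n+Q)}\big|
\le C(\varepsilon^\alpha+\varepsilon^\kappa)+C_\varepsilon h ,
\end{equation}
where $C$ is free of $\varepsilon$ and $h$, and $C_\varepsilon$ is free of $h$. The same bound holds for $\tilde T_n$ and $\tilde Q$, with the same $b_n$. Finally,
\[
e^{\ii uQ}=\prod_I\big[e^{\ii ux_I}+(1-e^{\ii ux_I})\one\{N(I)=0\}\big]
\]
expands into a fixed linear combination of indicators $\one\{N(A)=0\}$ with $A$ admissible or empty. Lemma \ref{lem:void} gives $Ee^{\ii uQ}-Ee^{\ii u\tilde Q}\to0$. Let $h\to0$ and then $\varepsilon\to0$ in \eqref{eq:approx}.
\end{proof}

\section{Proof of Theorem \ref{thm:power}}\label{app:power}

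\begin{proof}[Proof of Theorem \ref{thm:power}]
Choose $0<b<\gamma$ such that $\delta:=[(\sqrt r+\sqrt b)^2-\bar\alpha]/\alpha>0$, and let $M=\max_{i\in S}Y_i$. We show that $\Pr(M\ge cn^\delta)\to1$, and that $T_n\ge M-L$ for some $L=o_p(n^\delta)$. The theorem follows.

\medskip\noindent\emph{One summand is large.}
Put $t=\sqrt{2b\log n}$, and let $K$ count the $i\in S_+$ with $X_i-\mu_0\in[t,t+1]$. These events have a common probability $\theta\in[\phi(t+1),\phi(t)]$, so $\theta=n^{-b+o(1)}$ and $EK=n^{\gamma-b+o(1)}$. The standard bivariate normal density with correlation $\sigma$, divided by $\phi(x)\phi(y)$, equals
\[
\frac1{\sqrt{1-\sigma^2}}\exp\Big\{\frac{2\sigma xy-\sigma^2(x^2+y^2)}{2(1-\sigma^2)}\Big\}.
\]
This is $1+o(1)$ uniformly for $x,y\in[t,t+1]$ and $|\sigma|\le\eta_n$. Each exceptional pair in Assumption \ref{a:signals}, including each diagonal pair, contributes at most $\theta$ to $EK^2$. Thus
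\[
EK^2\le[1+o(1)](EK)^2+n^{\gamma+o(1)}\theta=[1+o(1)](EK)^2,
\]
and $\Pr(K\ge1)\to1$ by Chebyshev's inequality. If $K\ge1$, some $i\in S_+$ has
\[
p_i\le2e^{-(\mu_0+t)^2/2}=2n^{-\bar\alpha-\alpha\delta},
\]
so $W_i\ge cn^{\bar\alpha/\alpha+\delta}$ for large $n$ by \eqref{eq:tails}. Also $\sum_jw_j^\alpha\le n^{\bar\alpha-\alpha}$, by concavity if $\alpha\le1$ and by $w_j^\alpha\le w_j$ otherwise. Hence $\lambda_i\ge c_0n^{-\bar\alpha/\alpha}$ and $M\ge cn^\delta$.

\medskip\noindent\emph{The other summands cannot cancel it.}
For $x\ge0$, the probability $\Pr(|X_i|\le x)$ is largest when $\mu_i=0$. Therefore every $W_i$ is stochastically at least $W_0$, and
\begin{equation}\label{eq:negative}
E(Y_i^-)^q\le\lambda_i^qE|W_0|^q=C_q\lambda_i^q\qquad(0<q<\alpha).
\end{equation}

If $\alpha\le1$, take $L=\sum_{i=1}^nY_i^-$. By subadditivity of $x^q$, concavity of $x^{q/\alpha}$, and $\sum_i\lambda_i^\alpha=1$,
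\[
EL^q\le C_q\sum_{i=1}^n\lambda_i^q\le C_qn^{1-q/\alpha}.
\]
For $q$ close enough to $\alpha$ this is $o(n^{q\delta})$, so $L=o_p(n^\delta)$.

If $\alpha>1$, take $L=\sum_{i\in S}Y_i^-+|\sum_{i\notin S}Y_i|$. The lower bound on the weights gives $a_n\le n^{1-1/\alpha}/c_0$. By \eqref{eq:negative} with $q=1$, the first sum has mean at most $Ca_nn^{\gamma-1}\le Cn^{\gamma-1/\alpha}$, which tends to zero because $\gamma<1/2<1/\alpha$. For $i\notin S$, put $U_i=Y_i\one\{|Y_i|\le1\}$. By \eqref{eq:intensity}, both $\sum_{i\notin S}EU_i^2$ and $\sum_{i\notin S}E|Y_i-U_i|$ are bounded. Since $EY_i=0$ for these $i$,
\[
EL\le C+\Var\Big(\sum_{i\notin S}U_i\Big)^{1/2}.
\]
Choose $m$ with $1+\rho(m)\le2^\delta$, and split $(U_i)_{i\notin S}$ into $m$ subsequences, each taking every $m$th term. If $V$ and $V'$ are sums over adjacent stretches of one subsequence, then $\Var(V+V')\le2^\delta(\Var V+\Var V')$. Halve each subsequence at most $\lceil\log_2n\rceil$ times to reach single terms, and add the $m$ subsequences by the Cauchy--Schwarz inequality. This gives
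\[
\Var\Big(\sum_{i\notin S}U_i\Big)\le m(2n)^\delta\sum_{i\notin S}EU_i^2\le Cn^\delta .
\]
Hence $EL\le Cn^{\delta/2}$, and again $L=o_p(n^\delta)$.
\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem[Berman(1964)]{berman1964}
Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Annals of Mathematical Statistics} 35, 502--516.

\bibitem[Bradley(2007)]{bradley2007}
Bradley, R. C. (2007). \emph{Introduction to Strong Mixing Conditions}, Volume 1. Kendrick Press.

\bibitem[Cai et~al.(2014)]{cai2014}
Cai, T. T., W. Liu, and Y. Xia (2014). Two-sample test of high dimensional means under dependence. \emph{Journal of the Royal Statistical Society, Series B} 76, 349--372.

\bibitem[Davis(1983)]{davis1983}
Davis, R. A. (1983). Stable limits for partial sums of dependent random variables. \emph{Annals of Probability} 11, 262--269.

\bibitem[Fang et~al.(2023)]{fang2023}
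Fang, Y., C. Chang, Y. Park, and G. C. Tseng (2023). Heavy-tailed distribution for combining dependent p-values with asymptotic robustness. \emph{Statistica Sinica} 33. arXiv:2103.12967.

\bibitem[Feng et~al.(2022)]{feng2022}
Feng, L., T. Jiang, X. Li, and B. Liu (2022). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. arXiv:2205.01638.

\bibitem[H\"usler(1986)]{husler1986}
H\"usler, J. (1986). Extreme values of non-stationary random sequences. \emph{Journal of Applied Probability} 23, 937--950.

\bibitem[Jakubowski and Kobus(1989)]{jakubowski1989}
Jakubowski, A. and M. Kobus (1989). $\alpha$-stable limit theorems for sums of dependent random vectors. \emph{Journal of Multivariate Analysis} 29, 219--251.

\bibitem[Kallenberg(1973)]{kallenberg1973}
Kallenberg, O. (1973). Characterization and convergence of random measures and point processes. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 27, 9--21.

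\bibitem[Leadbetter(1974)]{leadbetter1974}
Leadbetter, M. R. (1974). On extreme values in stationary sequences. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 28, 289--303.

\bibitem[Ling and Rho(2021)]{ling2021}
Ling, X. and Y. Rho (2021). Stable combination tests. arXiv:2108.07876. A shorter version appeared in \emph{Statistica Sinica} 32 (2022), 641--644. Our comments refer to the arXiv version.

\bibitem[Liu and Xie(2020)]{liu2020}
Liu, Y. and J. Xie (2020). Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures. \emph{Journal of the American Statistical Association} 115, 393--402.

\bibitem[Long et~al.(2023)]{long2023}
Long, M., Z. Li, W. Zhang, and Q. Li (2023). The Cauchy combination test under arbitrary dependence structures. \emph{The American Statistician} 77. arXiv:2107.06040.

\bibitem[Nolan(2020)]{nolan2020}
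Nolan, J. P. (2020). \emph{Univariate Stable Distributions: Models for Heavy Tailed Data}. Springer.

\bibitem[Ota(2026)]{ota2026}
Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

\bibitem[Peligrad(1982)]{peligrad1982}
Peligrad, M. (1982). Invariance principles for mixing sequences of random variables. \emph{Annals of Probability} 10, 968--981.

\bibitem[R\'enyi(1967)]{renyi1967}
R\'enyi, A. (1967). Remarks on the Poisson process. \emph{Studia Scientiarum Mathematicarum Hungarica} 2, 119--123.

\bibitem[Utev(1990)]{utev1990}
Utev, S. A. (1990). Central limit theorem for dependent random variables. In \emph{Probability Theory and Mathematical Statistics}, Volume II, 519--528. Mokslas, Vilnius.

\end{thebibliography}

\end{document}
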